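# Natural Policy Gradient for Continuous-time Linear Quadratic Control: An Exact Stability Test and a Barrier to Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient descent for the continuous-time Linear-Quadratic-Regulator (LQR) keeps its iterates stabilizing under a stepsize rule that involves only the input weight $R$. Its convergence rate deteriorates with the condition number $\kappa$ of $R$. We determine how far this rate can be improved while the stability guarantee is retained. First, we consider methods that combine past natural gradients with fixed scalar coefficients. Once redundant evaluations are removed, such a method is stabilizing on every plant if and only if it passes a finite algebraic test that involves neither the plant nor its dimension. We then show that, for $\kappa>2$, these methods cannot improve on the worst-case factor $(1-2/\kappa)^{2k}$ for the cost gap after $k$ steps, even near the optimum. Natural gradient descent attains the local factor $(1-2/(\kappa+1))^{2k}$. The lower bound extends to deterministic methods that choose the scalar coefficients from the observed costs and natural gradients, without using the state dimension. Lastly, for $\kappa>1$ we find the exact stabilizing stepsizes of the heavy-ball and Nesterov methods, and we show that a one-step delay destroys the guarantee for arbitrarily small stepsizes.

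## 1 Introduction

Direct policy updates for LQR treat the cost as a function of the feedback gain. This function is finite only on the nonconvex set of stabilizing gains. An algorithm must therefore decrease the cost without ever leaving that set.

Following the discrete-time analysis of Fazel *et al.* [2], Bu, Mesbahi and Mesbahi [1] studied three flows for continuous-time LQR and their forward Euler discretizations. For natural gradient descent they found that every stepsize below $1/\lambda_{\max}(R)$ preserves stability, whatever the plant and the initial stabilizing gain [1, §5.1]. Their linear rate, however, carries the factor $1/\kappa=\lambda_{\min}(R)/\lambda_{\max}(R)$. Preconditioning by $R^{-1}$ removes this factor and leads to Kleinman's iteration [3]. It is natural to ask what can be done by first-order means. On a quadratic, momentum replaces $\kappa$ by $\sqrt\kappa$. Feng and Ni [4] obtained such an acceleration for the Euclidean LQR gradient, using restarts, a suitable initial gain and plant-dependent parameters.

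In this paper we show that the plant-independent guarantee of [1] rules out acceleration. Call a method *safe* if all its iterates are stabilizing, on every plant with the given $R$. For methods that move in the span of the observed natural gradients, we characterize safety exactly when the coefficients are fixed (Theorem 4.1). We deduce that a safe method needs at least $\frac{\kappa-2}{4}\log(1/\varepsilon)$ steps, in the worst case near the optimum, to reduce the cost gap by a factor $\varepsilon$. Natural gradient descent needs about $\frac{\kappa}{4}\log(1/\varepsilon)$. The lower bound holds for each known $R$ with $\kappa>2$ (Theorem 5.2). It also holds for deterministic adaptive coefficients that do not depend on the state dimension (Theorem 5.3). Safety is the only obstruction: with two inputs, an unsafe two-step cycle converges superlinearly near the optimum. We are not aware of an earlier characterization or lower bound of this kind for LQR.

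Several of our tools have a long history. Lemma 3.1 is a form of Kalman's return difference identity [5] for nonoptimal gains. For a Kleinman step it reduces to the Newton iteration for spectral factorization, due in discrete time to Wilson [6]. Reducing a worst-case question to finitely many quadratic relations, and proving exactness by interpolation, is the strategy of performance estimation [7, 8]. Barriers to acceleration are known for games with complex spectra [9] and for Bregman methods [10], and related stepsize barriers are known for contractive Runge–Kutta methods [11]. Our adaptive bound uses a resisting oracle [12]. Finally, we view a plant as an analytic disc attached to a real submanifold of complex space, in the sense of Bishop [13]. Chaining small discs along complex tangent directions is an idea from CR geometry, developed by Trépreau and Tumanov; see [14]. The main new ingredient is Theorem 4.4: at a given frequency, the return difference identities are the only constraints that the iterates obey.

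We fix notation in §2 and describe the methods in §3. The stability test is in §4, the lower bounds are in §5, and §6 treats familiar schemes. Section 7 concludes, and two lemmas are proved in the appendices.

## 2 Notation and Preliminaries

We write $\mathrm i=\sqrt{-1}$. For a square matrix $M$, put $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/(2\mathrm i)$. Semicolons denote vertical stacking.

The $m\times m$ weight $R\succ0$ is fixed throughout. Its extreme eigenvalues are $\mu\le L$, and $\kappa=L/\mu$. An *instance* consists of real matrices $A$, $B$, $Q\succ0$ and $\Sigma\succ0$, of any state dimension, together with a gain $K_0$ in
$$\mathcal H=\{K: A_K:=A-BK\text{ is Hurwitz}\}.$$
For $K\in\mathcal H$, define
$$A_K^\top X_K+X_KA_K+K^\top RK+Q=0,\qquad f(K)=\operatorname{Tr}(X_K\Sigma),\qquad N_K=RK-B^\top X_K .$$
The natural gradient is $2N_K$. A subscript $*$ refers to the optimal gain, and $Y_*$ solves $A_*Y_*+Y_*A_*^\top+\Sigma=0$. We use the following standard facts; see [1, §3] and [16].

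**Proposition 2.1.**

(a) The set $\mathcal H$ is open and connected, and $K_*$ is its only point with $N_K=0$.

(b) With $\Delta=K-K_*$ and $P=X_K-X_*$, one has $A_K^\top P+PA_K+\Delta^\top R\Delta=0$ and $N_K=R\Delta-B^\top P$.

(c) A change of state coordinates $x=Sx'$ replaces $K$ and $N_K$ by $KS$ and $N_KS$, and preserves $f$.

Let $\mathfrak A$ be the Wiener algebra of matrix functions
$$F(\mathrm i\omega)=F(\infty)+\int_{\mathbb R}\check F(t)e^{-\mathrm i\omega t}dt,\qquad \|F\|_{\mathfrak A}=\|F(\infty)\|+\|\check F\|_{L^1}.$$
It contains all proper rational functions without imaginary poles. The projection $\Pi$ drops the constant and restricts the kernel $\check F$ to $t>0$. If $F$ is Hermitian on the imaginary axis, then $F=F(\infty)+2\operatorname{Re}\Pi F$ there. A proper rational function is *stable* if it has no poles with $\operatorname{Re}s\ge0$. Its values on that half-plane are then bounded by its norm.

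## 3 Problem Setup and its Frequency-domain Properties

### 3.1 Methods with fixed coefficients

A real array $(\eta_{lj})_{0\le j<l\le k}$ defines the method
$$K_l=K_0-2\sum_{j<l}\eta_{lj}N_j,\qquad N_j:=N_{K_j}.\tag{1}$$
This covers stepsize schedules, momentum, delays and explicit Runge–Kutta discretizations of the natural gradient flow. The analogous methods for the quasi-Newton direction $R^{-1}N_K$ reduce to the case $R=I$ by rescaling the input. The array is *safe* if $K_1,\dots,K_k\in\mathcal H$ on every instance.

Let $\eta_l$ be the $l$th row, padded with zeros, and let $\eta_0=0$. Two kinds of rows are redundant.

- If $\eta_l=\eta_j$ for some $j<l$, then $K_l=K_j$ and $N_l=N_j$.
- If $R=\rho I$ and row $l$ prescribes $K_l=K_j-2\rho^{-1}N_j$, we call it a *reflection*. The matrix $X_{K_j}\succ0$ then also solves the Lyapunov equation of $K_l$. Hence $K_l$ is stabilizing whenever $K_j$ is, and $N_l=-N_j$.

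Such rows can be eliminated by substitution without affecting safety. An array with no redundant rows is *reduced*. For $l\ge1$ we then let $\pi(l)$ be the largest $j$ with $\eta_{lj}\ne0$.

The *residual polynomials* of an array are
$$p_0=1,\qquad p_l(\zeta)=1-\zeta\sum_{j<l}\eta_{lj}p_j(\zeta).$$

### 3.2 The return difference

Put
$$G(s)=(sI-A_*)^{-1}B,\qquad T_K=I+(K-K_*)G,\qquad W_K=2N_KG.$$
We call $T_K$ the *symbol* of $K$. It satisfies
$$\det T_K(s)=\det(sI-A_K)/\det(sI-A_*).\tag{2}$$

**Lemma 3.1.** For $K\in\mathcal H$ and $\operatorname{Re}s\ge0$,
$$T_K^*RT_K-R-\operatorname{Re}(T_K^*W_K)=2\operatorname{Re}(s)\,G^*(X_K-X_*)G.\tag{3}$$

*Proof.* Write $T=T_K$. Multiply the Lyapunov equation in Proposition 2.1(b) by $G^*$ and $G$. Since $A_KG=sG-BT$, we get
$$2\operatorname{Re}(s)G^*PG=2\operatorname{Re}(T^*B^\top PG)-(T-I)^*R(T-I).$$
Now substitute $B^\top PG=R(T-I)-W_K/2$ and expand. ∎

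A rational matrix function $T$ is *admissible* if it has real coefficients, $T(\infty)=I$, and both $T$ and $T^{-1}$ are stable.

**Lemma 3.2.** Every admissible $T$ is the symbol $T_{K_0}$ of an instance.

*Proof.* Write $T=I+\Delta(sI-A_*)^{-1}B$ with real matrices and $A_*$ Hurwitz. For $\tau>0$, solve $A_*^\top X_*+X_*A_*+\tau I=0$ and set
$$K_*=R^{-1}B^\top X_*,\quad A=A_*+BK_*,\quad Q=\tau I-K_*^\top RK_*,\quad K_0=K_*+\Delta .$$
Both $X_*$ and $K_*$ are $O(\tau)$, so $Q\succ0$ for small $\tau$. The gain $K_*$ is optimal because $N_{K_*}=0$. The gain $K_0$ is stabilizing by (2). Any $\Sigma\succ0$ completes the instance. ∎

We measure proximity to the optimum by the coordinate-free quantity
$$\operatorname{dist}(K)=\|T_K-I\|_{\mathfrak A}=\int_0^\infty\|(K-K_*)e^{A_*t}B\|\,dt .$$
By (2), $\operatorname{dist}(K)<1$ implies $K\in\mathcal H$.

**Lemma 3.3.** Fix an array. If $\Delta_0=K_0-K_*\neq0$ and $\operatorname{dist}(K_0)$ is small enough, then all iterates are stabilizing and
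$$\frac{f(K_l)-f(K_*)}{f(K_0)-f(K_*)}=\frac{\operatorname{Tr}(\Delta_0^\top R\,p_l(2R)^2\Delta_0Y_*)}{\operatorname{Tr}(\Delta_0^\top R\Delta_0Y_*)}+O(\operatorname{dist}(K_0)).$$
The threshold and the implied constant depend only on $R$ and the array.

*Proof.* Let $d=\operatorname{dist}(K)\le1/2$, and put $e_x(t)=\Delta e^{A_*t}x$ for $t\ge0$. We have $\Delta(sI-A_K)^{-1}=T_K^{-1}\Delta(sI-A_*)^{-1}$. Proposition 2.1(b) therefore gives
$$x'^\top Px=\langle\mathcal Me_{x'},e_x\rangle_{L^2(0,\infty)},\tag{4}$$
where $\mathcal M$ is the convolution operator with symbol $T_K^{-*}RT_K^{-1}$. This symbol is $R+O(d)$ in $\mathfrak A$.

If $x'$ is a column of $B$, then $\|\mathcal Me_{x'}\|_{L^1}=O(d)$. Replacing $x$ by $e^{A_*t}x$ shifts $e_x$ by $t$. By Minkowski's inequality, the function
$$N_Ke^{A_*t}x-Re_x(t)=-B^\top Pe^{A_*t}x$$
thus has $L^r$ norm $O(d)\|e_x\|_{L^r}$ for $r=1,2$.

Induction in (1) now gives $\operatorname{dist}(K_l)=O(\operatorname{dist}(K_0))$ and
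$$\|(K_l-K_*-p_l(2R)\Delta_0)e^{A_*t}x\|_{L^r}=O(\operatorname{dist}(K_0))\,\|\Delta_0e^{A_*t}x\|_{L^r}.$$
Insert this in (4), and sum over vectors $x$ with $\sum xx^\top=\Sigma$. ∎

## 4 Discretizations that Remain in $\mathcal H$

We say that an array *passes the test* if, for each $1\le l\le k$, the following system has no solution in vectors $y_j,g_j\in\mathbb C^m$:
$$y_j=y_0-\sum_{h<j}\eta_{jh}g_h\ \ (j\le l),\qquad \operatorname{Re}(y_j^*g_j)=y_j^*Ry_j-1\ \ (j<l),\qquad y_l=0.\tag{5}$$
The middle equations force $y_j\ne0$ for $j<l$.

**Theorem 4.1.** Every array that passes the test is safe. Conversely, if a reduced array fails the test, then on some instance one of its iterates has closed-loop eigenvalues $\pm\mathrm i$.

For one Euler step, $\operatorname{Re}(y_0^*y_1)=y_0^*(I-\eta R)y_0+\eta$. This is positive when $0<\eta\le1/L$, which recovers the stepsize rule of [1].

*Proof of the first assertion.* Fix a plant. Suppose inductively that $K_1,\dots,K_{l-1}\in\mathcal H$ for every $K_0\in\mathcal H$. Then $K_l$ is a continuous function of $K_0$ on a connected set, and $K_l=K_*$ when $K_0=K_*$.

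If $K_l$ ever leaves $\mathcal H$, then for some $K_0$ the matrix $A_{K_l}$ has an eigenvalue $\mathrm i\omega$. By (2), there is a vector $a$ with $T_{K_l}(\mathrm i\omega)a=0$ and $a^*Ra=1$. By (3), the vectors $y_j=T_{K_j}(\mathrm i\omega)a$ and $g_j=W_{K_j}(\mathrm i\omega)a$ solve (5), a contradiction. ∎

For the converse we must turn a solution of (5) into a plant.

### 4.1 Interpolation at one frequency

Assume in this subsection that rows $1,\dots,k-1$ pass the test. Let $M_k$ be the set of tuples $\xi=(T_0,W_0,\dots,W_{k-1})$ of complex $m\times m$ matrices such that
$$\operatorname{Re}(T_j^*W_j)=T_j^*RT_j-R\quad(j<k),\qquad\text{where } T_l:=T_0-\sum_{j<l}\eta_{lj}W_j .$$
Put $M_0=GL_m(\mathbb C)$. For $1\le l<k$, the first $l$ equations force $T_l$ to be invertible, since a null vector would give a solution of (5). Define
$$q_j=R-W_jT_j^{-1},\qquad v_j=T_j^{-*}RT_j^{-1}.$$
The $j$th equation says exactly that $q_j=v_j+\mathrm i\beta_j$ for some Hermitian $\beta_j$. Thus $(T_0,\beta_0,\dots,\beta_{k-1})$ are global coordinates on $M_k$, with $T_0$ invertible and the $\beta_j$ arbitrary. In particular, $M_k$ is connected. Let $o$ be the point with $T_0=I$ and all $W_j=0$.

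Let $\xi\in M_k$. Let $T_0(s)$ be stable, invertible on the imaginary axis, and equal to $T_0(\xi)$ at infinity. Define stable functions recursively by
$$q_j=q_j(\xi)+2\Pi[T_j^{-*}RT_j^{-1}],\qquad W_j=(R-q_j)T_j,\qquad T_l=T_0-\sum_{j<l}\eta_{lj}W_j.\tag{6}$$
By induction, $\operatorname{Re}q_j=v_j$ on the axis, so the required inverses exist there. The resulting tuple $D[\xi,T_0](s)$ maps the axis into $M_k$ and equals $\xi$ at infinity. It depends smoothly on its data in $\mathfrak A$. We abbreviate $D[T]=D[o,T]$.

On any instance,
$$D[T_{K_0}]=(T_{K_0},W_{K_0},\dots,W_{K_{k-1}}).\tag{7}$$
Indeed, $K_0,\dots,K_{k-1}$ are stabilizing by the first assertion of Theorem 4.1. Hence $R-W_{K_j}T_{K_j}^{-1}$ is stable and equals $R$ at infinity. By (3), its Hermitian part on the axis is $T_{K_j}^{-*}RT_{K_j}^{-1}$. These properties give (6).

The next lemma describes the effect of adding a lightly damped resonance. Its proof is in Appendix A.

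**Lemma 4.2.** Let $T$ be admissible, let $\omega>0$, and let $E\in\mathbb C^{m\times m}$ have $\|E\|<1/2$. For $\delta>0$, the function
$$T^\delta(s)=T(s)\Big(I+\frac{\delta E}{s-\mathrm i\omega+\delta}+\frac{\delta\bar E}{s+\mathrm i\omega+\delta}\Big)$$
is admissible. Put $\xi=D[T](\mathrm i\omega)$. For fixed $s$ and $z$ with $\operatorname{Re}s\ge0$ and $\operatorname{Re}z>0$, as $\delta\to0$,
$$D[T^\delta](\mathrm i\omega+\delta s)\to D\Big[\xi,\,T_0(\xi)\big(I+\tfrac{E}{\,\cdot\,+1}\big)\Big](s),\qquad D[T^\delta](z)\to D[T](z).$$
The convergence is uniform for $(T,E)$ in compact sets.

Let $\Phi_E(\xi)\in M_k$ denote the first limit at $s=0$; its formula makes sense for every $\xi\in M_k$. The map $\Phi$ is smooth and $\Phi_0$ is the identity. Define the vector field $V_E=\frac{d}{dt}\Phi_{tE}\big|_{t=0}$. Every first variation of $T_j$ and $q_j$ in (6) is a constant matrix divided by $s+1$, so
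$$V_ET_0=T_0E,\qquad V_Eq_j=-2v_j\,(V_ET_j)\,T_j^{-1}.\tag{8}$$
Thus $V_E\beta_j$ depends only on $T_0,\beta_0,\dots,\beta_{j-1}$. The flows are obtained from $T_0e^{tE}$ by successive integrations, and exist for all real times.

**Lemma 4.3.** Suppose also that rows $0,\dots,k-1$ are reduced. Then any two points of $M_k$ are joined by finitely many flow lines of fields $V_E$, with $E$ taken from a fixed real basis of $\mathbb C^{m\times m}$.

The proof is in Appendix B.

**Theorem 4.4.** Suppose that rows $0,\dots,k-1$ are reduced and pass the test. Let $T$ be admissible, let $\xi\in M_k$, and let $Z$ be a finite subset of the open right half-plane. Then there is an admissible $T'$ such that $D[T'](\mathrm i)=\xi$ and $D[T']$ is as close as desired to $D[T]$ on $Z$.

*Proof.* Put $\xi_0=D[T](\mathrm i)$. By Lemma 4.3, $M_k$ is covered by the images of countably many smooth maps
$$(t_1,\dots,t_r)\mapsto e^{t_rV_{E_r}}\cdots e^{t_1V_{E_1}}(\xi_0).$$
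By Sard's theorem, one of them is a submersion somewhere. Restrict it to a suitable affine subspace through that point, and follow it by fixed flows leading to $\xi$. We obtain a diffeomorphism $\Psi$ from a closed ball $\mathbb B$ onto a neighborhood of $\xi$, with $\Psi(0)=\xi$. It is a composition of flows applied to $\xi_0$, with times depending continuously on $t\in\mathbb B$.

Call a continuous map $\Theta:\mathbb B\to M_k$ *attainable* if there are continuous families $(T^t)_{t\in\mathbb B}$ of admissible functions for which, uniformly in $t$,

- $D[T^t](\mathrm i)$ is arbitrarily close to $\Theta(t)$, and
- $D[T^t]$ is arbitrarily close to $D[T]$ on $Z$.

The constant map $\xi_0$ is attainable, and so are uniform limits of attainable maps. By Lemma 4.2, if $\Theta$ is attainable, so is $t\mapsto\Phi_{E(t)}(\Theta(t))$ for any continuous $E(t)$ of norm less than $1/2$. By the convergence of consistent one-step methods, $(\Phi_{\tau E/r})^r\to e^{\tau V_E}$ as $r\to\infty$, uniformly on compact sets of points and times. Hence $\Psi$ is attainable.

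For a good enough approximation, $t\mapsto t-\Psi^{-1}(D[T^t](\mathrm i))$ maps a smaller concentric ball into itself. Brouwer's theorem gives a fixed point $t$, and we take $T'=T^t$. ∎

*Proof of the second assertion of Theorem 4.1.* Truncate the array so that $k$ is the first index at which (5) has a solution. Choose $a$ with $a^*Ra=1$, and an invertible $T_0$ with $T_0a=y_0$. Suppose that $T_ja=y_j$ for some $j<k$. Then
$$\operatorname{Re}\,y_j^*\big((R-v_j)y_j-g_j\big)=y_j^*Ry_j-1-\operatorname{Re}(y_j^*g_j)=0 .$$
So there is a Hermitian $\beta_j$ with $\mathrm i\beta_jy_j=(R-v_j)y_j-g_j$. This choice gives $W_ja=g_j$.

We thus obtain a point $\xi\in M_k$ at which $T_ka=0$. Theorem 4.4, Lemma 3.2 and (7) give an instance with $\det T_{K_k}(\mathrm i)=0$. The claim follows from (2). ∎

**Remark.** The test consists of finitely many real polynomial equations, so safety is decidable for rational data. If $R=\rho I$ and $m>k$, each system (5) is a semidefinite feasibility problem in the Gram matrix of $y_0,g_0,\dots,g_{l-1}$.

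## 5 Lower Bounds for Safe Methods

We first observe that the test confines the zeros of the residual polynomials.

**Lemma 5.1.** Suppose that $\kappa>1$ and that a reduced array passes the test. Then no $p_l$ vanishes in the strip $\mu<\operatorname{Re}\zeta<L$, and every $p_l$ is positive on $(\mu,L)$. If $\kappa>2$, then
$$|p_l(2\mu)|\ge(1-2/\kappa)^l.\tag{9}$$

*Proof.* Let $\rho\in[\mu,L]$, and choose a unit vector $a$ with $a^*Ra=\rho$. Restricting (5) to multiples of $a$ shows that the array passes the test with $m=1$ and weight $\rho$.

Consider the corresponding scalar manifold $M_l$, and put $j=\pi(l)$. The ratio $T_l/T_j$ never vanishes there. It depends on $\beta_j$ only through the additive term $\mathrm i\eta_{lj}\beta_j$, so its real part never vanishes either. The ratio equals $1$ at $o$, and $M_l$ is connected. Hence
$$\operatorname{Re}(T_l/T_{\pi(l)})>0\quad\text{on }M_l.\tag{10}$$

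Assume inductively that $p_0,\dots,p_{l-1}$ have no zeros in the strip. Given $\zeta$ in the strip, take $\rho=\operatorname{Re}\zeta$ and set every $\beta_h=-\operatorname{Im}\zeta$. Then $W_h=(\zeta-\rho|T_h|^{-2})T_h$. Letting $T_0\to\infty$ gives $T_h/T_0\to p_h(\zeta)$ for all $h\le l$.

By (10), the holomorphic function $p_l/p_j$ has nonnegative real part on the strip. It is not identically zero, so by the open mapping theorem it has no zeros there. It is therefore positive on $(\mu,L)$, and the first two claims follow.

Finally, write $p_l(\zeta)=\prod_r(1-\zeta/\zeta_r)$, with at most $l$ factors. If $\operatorname{Re}\zeta_r\ge L$, then $|1-2\mu/\zeta_r|\ge1-2/\kappa$. If $\operatorname{Re}\zeta_r\le\mu$, then $|\zeta_r-2\mu|\ge|\zeta_r|$. This proves (9). ∎

**Theorem 5.2.** Let $\kappa>2$. For every safe array and every stabilizable plant,
$$\limsup_{K_0\to K_*}\frac{f(K_k)-f(K_*)}{f(K_0)-f(K_*)}\ \ge\ \Big(1-\frac2\kappa\Big)^{2k}.$$
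Natural gradient descent with stepsize $1/(L+\mu)$ is safe. For each fixed $k$, its ratio is at most $(1-\frac2{\kappa+1})^{2k}+O(\operatorname{dist}(K_0))$ as $\operatorname{dist}(K_0)\to0$, uniformly over instances.

*Proof.* Since $\kappa>1$, there are no reflections. Removing repeated rows does not change the residual polynomial of any iterate. Theorem 4.1 and Lemma 5.1 therefore give (9). Apply Lemma 3.3 with $\Delta_0\to0$ and $R\Delta_0=\mu\Delta_0$.

For natural gradient descent, safety follows from the one-step computation after Theorem 4.1. Moreover, $p_k(2\lambda)=(1-2\lambda/(L+\mu))^k$, so Lemma 3.3 gives the upper bound. ∎

**Remark.** The stepsize $1/(2L)$ proposed in [1] has local factor $(1-1/\kappa)^{2k}$. For large $\kappa$, its local iteration count can thus be halved, and no safe array does asymptotically better. In contrast, one step of size $1/(2\lambda)$ for each eigenvalue $\lambda$ of $R$ makes the local factor zero.

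### 5.1 Adaptive choice of the coefficients

An *adaptive method* chooses row $\eta_l$ in (1) as a deterministic function of the transcript
$$K_0,\qquad N_0,\dots,N_{l-1},\qquad f(K_0),\dots,f(K_{l-1}).$$
It may depend on $R$. We require only that it not use the state dimension: appending zero columns to all matrices in the transcript leaves the choice unchanged. Barzilai–Borwein steps, Anderson acceleration, line searches and restarts fit this description, with every trial gain counted as an iterate. Safety is defined as before.

**Theorem 5.3.** Let $\kappa>2$. For every safe adaptive method, every $k$ and every $\varepsilon\in(0,1)$, there is an instance with $\operatorname{dist}(K_0)<\varepsilon$ and
$$f(K_k)-f(K_*)\ \ge\ (1-\varepsilon)\Big(1-\frac2\kappa\Big)^{2k}\big(f(K_0)-f(K_*)\big)>0 .$$

The idea is that a destabilizing plant can produce exactly the same transcript as a nearly optimal one. We first describe which transcripts a symbol can produce.

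Suppose that rows $0,\dots,l-1$ are reduced and pass the test. Let $T$ be admissible, with $D[T]=(T_0,W_0,\dots,W_{l-1})$. Call $T$ *$l$-generic* if the rows of
$$\Gamma=[T_0-I;\,W_0;\,\dots;\,W_{l-1}]$$
are linearly independent functions. Let $\mathcal C_l(T)\subset\mathbb R^l$ be the convex cone generated by the vectors
$$\Big(a^*\big[T_j^*RT_j-R-\operatorname{Re}(T_j^*W_j)\big](z)\,a\Big)_{j<l},\qquad \operatorname{Re}z>0,\ a\in\mathbb C^m.\tag{11}$$
Their entries are nonnegative by (3).

We say that $T$ *supports* $\nu\in\mathbb R^l$ if $T$ is $l$-generic and $\nu$ is an interior point of $\mathcal C_l(T)$. Both conditions are certified by the values of $D[T]$ at finitely many points $z$. They persist under small changes of those values and of $\nu$.

**Lemma 5.4.**

(a) The $l$-generic functions are dense among the admissible ones. For each of them, $\mathcal C_l(T)$ has nonempty interior.

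(b) If $T$ supports $\nu$, there is an instance with symbol $T$ on which $[K_0;N_0;\dots;N_{l-1}]=[I\ \ 0]$, $f(K_j)=\nu_j$ for $j<l$, and $f(K_*)$ is as small as desired.

(c) If $T$ supports $\nu$, there are admissible functions arbitrarily close to $T$ that support $\nu+(p_j(2\mu)^2)_{j<l}$.

*Proof.* (a) Choose an admissible $T$ and a finite set $Z$ in the open right half-plane that maximize the rank of the block row $[\Gamma(z)]_{z\in Z}$. Suppose that a row vector $c\ne0$ annihilates this matrix. There is a point $\xi\in M_l$ with $c\,\Gamma(\xi)\neq0$: vary $\beta_j$ for the last $W_j$ that $c$ involves, or vary $T_0$ if there is none. Theorem 4.4 then gives a function with larger rank on $Z\cup\{\mathrm i\}$. Moving $\mathrm i$ slightly to the right contradicts maximality. So an $l$-generic function exists.

This function and any given admissible one can be written as $I+\Delta(sI-A_*)^{-1}B$ with a common pair $(A_*,B)$. A minor certifying genericity is a nonzero rational function of $\Delta$. Density follows.

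Now let $T$ be $l$-generic, and suppose that $c\in\mathbb R^l$ annihilates $\mathcal C_l(T)$. Put $P_j=X_{K_j}-X_*$ and $P=\sum c_jP_j$. By (3), $G(z)^*PG(z)=0$ whenever $\operatorname{Re}z>0$. By analyticity in $z$ and $\bar z'$, also $G(z')^*PG(z)=0$. Multiplying by $\bar z'$ and letting $z'\to\infty$ gives
$$0=B^\top PG=\sum_jc_j\big(R(T_j-I)-W_j/2\big).$$
If $c\ne0$, its last nonzero entry contradicts genericity. So the cone spans $\mathbb R^l$.

(b) Use the plant of Lemma 3.2. By Proposition 2.1(b), $P_j$ and $N_j$ do not depend on $\tau$. By (3), the image of the real positive semidefinite cone under $\Sigma\mapsto(\operatorname{Tr}P_j\Sigma)_{j<l}$ contains $\mathcal C_l(T)$. This linear map is therefore onto $\mathbb R^l$, and the interior point $\nu$ is the image of some $\Sigma\succ0$.

Since $X_*=O(\tau)$, a correction of $\Sigma$ of size $O(\tau)$ gives $f(K_j)=\nu_j$ exactly, with $f(K_*)=O(\tau)$. By genericity, $[\Delta;N_0;\dots;N_{l-1}]$ has full row rank. For small $\tau$, this remains true with $K_0$ in place of $\Delta$. Conclude by Proposition 2.1(c).

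(c) Let $a$ be a real unit vector with $Ra=\mu a$, and put $E=taa^\top$. The function $I+E/(s+1)$ is the symbol of a one-state instance. Its vector (11) at $z=1$ and this $a$ is proportional to the vector of cost gaps. After normalization by its first entry, it tends to $(p_j(2\mu)^2)_j$ as $t\to0$, by Lemma 3.3.

Also, $D[T](\mathrm i\omega)\to o$ as $\omega\to\infty$. Apply Lemma 4.2 with $s=1$, taking first $t$ small, then $\omega$ large, and then $\delta$ small. The cone $\mathcal C_l(T^\delta)$ then contains a vector as close as desired to $(p_j(2\mu)^2)_j$.

On the other hand, $\|T^\delta-T\|_{\mathfrak A}\le2|t|\,\|T\|_{\mathfrak A}$. So for small $t$, the function $T^\delta$ is $l$-generic and its cone contains a fixed ball around $\nu$. The cone is closed under addition, which proves the claim. ∎

*Proof of Theorem 5.3.* We answer the queries of the method so that $[K_0;N_0;\dots;N_{l-1}]$ is an identity matrix followed by zero columns, and
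$$f(K_j)=\nu_j+p_j(2\mu)^2.$$
A repeated query receives its earlier answer and is omitted from the array. This only shortens the array, so we may assume that there are none.

We maintain two properties. Rows $0,\dots,l-1$ pass the test, and some $T$ with $\|T-I\|_{\mathfrak A}<\varepsilon$ supports $(\nu_0,\dots,\nu_{l-1})$. For $l=1$, this holds with $\nu_0=\varepsilon$ by Lemma 5.4(a).

Let $\eta_l$ be the next row that the method chooses. By Lemma 5.4(c), some $T'$ supports the reported costs. Suppose that row $l$ fails the test. As in the proof of Theorem 4.1, there is a point $\xi\in M_l$ at which $T_l$ is singular. Theorem 4.4 gives $T''$ with $D[T''](\mathrm i)=\xi$ that still supports the reported costs. By Lemma 5.4(b), an instance with symbol $T''$ reproduces the transcript, up to zero columns. On that instance the method chooses the same rows, and $K_l\notin\mathcal H$. This contradicts safety.

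So row $l$ passes. Perturb $T$ slightly so that it becomes $(l+1)$-generic and keeps its other properties. The interior of $\mathcal C_{l+1}(T)$ projects onto the interior of $\mathcal C_l(T)$. We can therefore choose $\nu_l>0$ to continue the induction.

At $l=k+1$, parts (c) and (b) of Lemma 5.4 give an instance that realizes the whole transcript. It has $\operatorname{dist}(K_0)<\varepsilon$, $f(K_0)=1+\varepsilon$ and $f(K_k)\ge p_k(2\mu)^2$, while $f(K_*)$ is arbitrarily small. The theorem follows from (9). ∎

## 6 Momentum, Higher Order and Delay

Let $\eta>0$ and $0\le\theta<1$. We consider four schemes.

- **Heavy ball:** $K_{j+1}=K_j-2\eta N_j+\theta(K_j-K_{j-1})$, with $K_{-1}=K_0$.
- **Nesterov:** $J_{j+1}=K_j-2\eta N_j$ and $K_{j+1}=J_{j+1}+\theta(J_{j+1}-J_j)$, with $J_0=K_0$.
- **Heun's second-order step:** $K_1=K_0-2\eta N_0$ and $K_2=K_0-\eta(N_0+N_1)$.
- **Delayed descent:** $K_{j+1}=K_j-2\eta N_{j-1}$, with $N_{-1}=N_0$.

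**Proposition 6.1.**

(a) Let $\kappa>1$. The heavy-ball method is safe for every number of steps if and only if $\eta L\le(1-\sqrt\theta)^2$. For Nesterov's method, the condition is $\eta L\le\big(\frac{1-\theta}{1+\theta}\big)^2$.

(b) Heun's step is safe whenever $\eta\le1/L$.

(c) For every $\eta\in(0,\frac1{2L})$, delayed descent leaves $\mathcal H$ within four steps on some instance.

*Proof.* (a) For sufficiency, we check (5). In the heavy-ball case, suppose that $|y_j|\ge\sqrt\theta\,|y_{j-1}|$, as holds for $j=0$. Then
$$\operatorname{Re}(y_j^*y_{j+1})>(1+\theta-\eta L-\sqrt\theta)|y_j|^2\ge\sqrt\theta\,|y_j|^2 .$$
So the inequality propagates and $y_{j+1}\ne0$.

In Nesterov's case, put $x_0=y_0$ and $x_{j+1}=y_j-\eta g_j$. Then
$$|x_{j+1}|>(1-\eta L)|y_j|\ge\frac{4\theta}{(1+\theta)^2}|y_j|.$$
If $|y_j|\ge\frac{1+\theta}2|x_j|$, it follows that $|y_{j+1}|\ge(1+\theta)|x_{j+1}|-\theta|x_j|>\frac{1+\theta}2|x_{j+1}|$. Again the inequality propagates.

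For necessity, fix $\rho\in(\mu,L)$. By Lemma 5.1, the ratios $r_l=p_l(\rho)/p_{l-1}(\rho)$ are positive. In particular, $\eta\rho<1$. The ratios satisfy $r_{l+1}=b-c/r_l$, where for the two methods respectively
$$(b,c)=(1+\theta-\eta\rho,\ \theta),\qquad (b,c)=(1-\eta\rho)\,(1+\theta,\ \theta).$$
Since $r_{l+1}\le r_l+b-2\sqrt c$, positivity for all $l$ forces $b\ge2\sqrt c$. Letting $\rho\to L$ gives the stated conditions.

(b) We have $2y_2=y_0+(y_1-\eta g_1)$. By the one-step computation, both summands have positive real inner product with $y_1$. So $y_1$ and $y_2$ are nonzero.

(c) The four-step array is reduced, and $\pi(4)=2$. If it passed the test, (10) would hold with $\rho=L$; the derivation of (10) does not use $\kappa>1$. On the scalar manifold,
$$T_4/T_2=1-\eta(L-q_1)\,T_1/T_2-\eta(L-q_2).$$
The quantities $T_1$, $T_2$, $\operatorname{Re}q_1$ and $\operatorname{Re}q_2$ do not depend on $\beta_1$. Moreover, $T_1/T_2$ is nonreal when $\beta_0\ne0$. Thus $\operatorname{Re}(T_4/T_2)$ is a nonconstant affine function of $\beta_1$, contradicting (10). ∎

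## 7 Concluding Remarks

We have characterized the fixed-coefficient natural gradient methods that share the plant-independent stability guarantee of [1]. Among them, and among the adaptive methods of §5.1, natural gradient descent has the best worst-case local iteration count up to a factor $1+O(1/\kappa)$.

Our destabilizing plants come with no bound on their dimension or conditioning. The results therefore leave room for acceleration when such bounds are known, as in [4]. They also do not cover matrix coefficients, or methods that observe the Euclidean gradient or the state Gramian. It would be useful to know the smallest state dimension in which a given unsafe array fails.

## Appendix A. Localizing a Resonance: Proof of Lemma 4.2

The factor multiplying $T$ is real and stable. It differs from $I$ by at most $2\|E\|<1$ on the closed right half-plane. Hence $T^\delta$ is admissible.

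The rest is a localization argument of the kind used for Wiener's lemma [17]. For $\varphi\in\mathfrak A$ with $\varphi(\infty)=0$, put $\varphi^+(s)=\varphi((s-\mathrm i\omega)/\delta)$. Its kernel is $\delta e^{\mathrm i\omega t}\check\varphi(\delta t)$. Let $\varphi^-$ have the entrywise conjugate kernel, and put $\Lambda\varphi=\varphi^++\varphi^-$. The map $\Lambda$ has norm at most $2$, and commutes with $\Pi$ and with adjoints.

For $F\in\mathfrak A$, and for $\psi$ also vanishing at infinity,
$$\|(F-F(\mathrm i\omega))\varphi^+\|_{\mathfrak A}\le\int\|\check F(\tau)\|\,\|\check\varphi(\cdot-\delta\tau)-\check\varphi\|_{L^1}\,d\tau\to0,$$
$$\|\varphi^+\psi^-\|_{\mathfrak A}=\int\Big\|\int e^{2\mathrm i\omega\tau/\delta}\check\varphi(\tau)\overline{\check\psi(t-\tau)}\,d\tau\Big\|\,dt\to0 .$$
The first limit uses continuity of translation in $L^1$, and the second uses the Riemann–Lebesgue lemma. Dominated convergence applies in both. The same limits hold with the factors reversed. These error terms are uniformly bounded real-bilinear maps, so they converge uniformly on compact sets.

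For $F$ with real kernel and real value at infinity, and for $H$ with $H(\infty)=F(\mathrm i\omega)$, define
$$F\#H=F+\Lambda(H-H(\infty)).$$
This operation respects real linear combinations and adjoints. The limits above give
$$(F_1\#H_1)(F_2\#H_2)=(F_1F_2)\#(H_1H_2)+o(1).$$
Consequently $(F\#H)^{-1}=F^{-1}\#H^{-1}+o(1)$ when $F$ and $H$ are invertible. Also, $\Pi(F\#H)=\Pi F+\Lambda\Pi H$.

Take $H(s)=T(\mathrm i\omega)(I+E/(s+1))$, so that $T^\delta=T\#H+o(1)$. The recursion (6) uses only the operations just listed. The constant $q_j(\xi)$ in the recursion for $H$ is the value at $\mathrm i\omega$ of $q_j$ in the recursion for $T$. Induction therefore gives, componentwise in $\mathfrak A$,
$$D[T^\delta]=D[T]\,\#\,D[\xi,H]+o(1),$$
uniformly on compact sets. All the functions in this formula are stable. Evaluating at $\mathrm i\omega+\delta s$ and at $z$ gives the two limits. ∎

## Appendix B. Controllability on $M_k$: Proof of Lemma 4.3

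We use the Chow–Rashevskii theorem [15]: if the iterated Lie brackets of a family of smooth vector fields span the tangent space at a point, then the orbit of that point under their flows is open.

It suffices to show that, on each $M_j$ with $j\le k$, the Lie algebra generated by the $V_E$ has full rank at a generic point. To see this, note that $M_0$ is a single orbit, and suppose that $M_j$ is one. Every orbit in $M_{j+1}$ projects onto $M_j$. The flows commute with translations of $\beta_j$, so all orbits in $M_{j+1}$ are translates of one another. One of them is open, hence all are. By connectedness there is only one.

All functions and differential forms below are rational in the real coordinates, with complex coefficients. Let $\mathbb F_j$ be the field of such functions on $M_j$. Put $\bar\partial_E=(V_E+\mathrm iV_{\mathrm iE})/2$, and call a function *CR* if every $\bar\partial_E$ annihilates it. The expressions in (8) are complex-linear in $E$, so the entries of $T_j$, $W_j$ and $q_j$ are CR. On any $M_j$ where the rank is full, we have the following rule:

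> **(C)** If a function and its conjugate are both CR, it is constant. In particular, a real or purely imaginary CR function is constant.

Call a real function $U$ on $M_j$ *pluriharmonic* if $2\,dU=\alpha+\bar\alpha$ for a closed one-form $\alpha$ that annihilates every $\bar\partial_E$.

**Step 1: a loss of rank gives a pluriharmonic function.** List the real coordinates of $T_0,\beta_0,\beta_1,\dots$ in order. The fields project to every initial segment of this list that contains $T_0$, and they have full rank on $M_0$. Suppose that the rank is deficient on some segment, and take the shortest. Its last coordinate belongs to some $\beta_r$.

On this segment, a unique one-form $\vartheta$ annihilates the Lie algebra and has last coefficient $1$. By uniqueness, it is real and invariant under translations of the coordinates of $\beta_r$. The form $d\vartheta$ vanishes on pairs of fields from the Lie algebra. By Cartan's formula, it is also annihilated by the last coordinate field. Hence $d\vartheta=0$. Cartan's formula then shows that the coefficients of $\vartheta$ along $\beta_r$ are constant. So
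$$\vartheta=d\operatorname{Tr}(C_r\beta_r)-\gamma,$$
where $C_r\ne0$ is a constant Hermitian matrix and $\gamma$ is a closed real form on $M_r$.

Since $q_r$ is CR, the form $\alpha=d\operatorname{Tr}(C_rv_r)+\mathrm i\gamma$ annihilates every $\bar\partial_E$. Thus $\operatorname{Tr}(C_rv_r)$ is pluriharmonic on $M_r$.

For $r=0$ this is impossible. The function is a nonzero Hermitian form in the entries of $T_0^{-1}$, so it is not locally the real part of a holomorphic function. Hence $r\ge1$, and (C) holds on $M_0,\dots,M_r$.

**Step 2: descent.** Let $j<r$. Suppose that
$$U=\sum_{l=j+1}^r\operatorname{Tr}(C_lv_l)$$
is pluriharmonic on $M_{j+1}$, where the $C_l$ are constant Hermitian matrices and $C_l=0$ unless $\pi(l)\le j$. Step 1 gives this for $j=r-1$.

For Hermitian $S$, let $\nabla_S$ differentiate along $\beta_j\mapsto\beta_j+tS$, and put $\psi_S=\alpha(\nabla_S)$. The form $\alpha$ is closed and $\nabla_S$ commutes with $\bar\partial_E$ on $M_{j+1}$. Therefore
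$$\psi_S\text{ is CR},\qquad \psi_S+\bar\psi_S=2\nabla_SU.\tag{12}$$

We show in Steps 3 and 4 that $C_l=0$ whenever $\pi(l)=j$. Granting this, $U$ does not depend on $\beta_j$. By (12) and (C), $\psi_S=-\mathrm i\operatorname{Tr}(C_jS)$ for a constant Hermitian $C_j$. The closed form $\alpha+d\operatorname{Tr}(C_jq_j)$ annihilates every $\nabla_S$, so it is a form on $M_j$. Hence $U+\operatorname{Tr}(C_jv_j)$ is pluriharmonic on $M_j$.

We can thus lower $j$ until $j=\pi(r)$. There we obtain $C_r=0$, a contradiction.

**Step 3: separating the poles.** Write $q=q_j$. Its entries are independent generators of $\mathbb F_{j+1}$ over $\mathbb F_j$, and $q^*=2v_j-q$. Each $\bar\partial_E$ preserves $\mathbb F_j$ and annihilates $q$. If $\pi(l)=j$, then
$$T_l=\eta_{lj}(q+\phi_l)T_j,\qquad \phi_l=\eta_{lj}^{-1}\Big(T_0-\sum_{h<j}\eta_{lh}W_h\Big)T_j^{-1}-R.$$
The entries of $\phi_l$ are CR and lie in $\mathbb F_j$.

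The matrix functions $T_0,W_0,\dots,W_j$ are linearly independent, because $W_h$ is the first to depend on $\beta_h$. Distinct rows therefore give distinct $\phi_l$. Furthermore, $\phi_l(o)=\eta_{lj}^{-1}I-R$. So $\phi_l=0$ would force $R=\eta_{lj}^{-1}I$ and make row $l$ a reflection. Hence $\phi_l\neq0$.

For a matrix $b$ over $\mathbb F_j$, the polynomial $e=\det(q-b)$ is irreducible. Different $b$ give nonproportional polynomials, as their terms of degree $m-1$ show. If a CR function has a pole along $e$, then differentiating it shows that $e$ divides
$$\bar\partial_Ee=-\operatorname{Tr}\big(\operatorname{adj}(q-b)\,\bar\partial_Eb\big).$$
This polynomial has degree less than $m$, so it vanishes. Thus $b$ is CR.

Now $b=2v_j+\phi_l^*$ is not CR. Otherwise $q+\phi_l$ and its adjoint $b-q$ would both be CR, hence constant by (C), although they depend on $\beta_j$. Two facts follow:

- No polynomial $\det(q+\phi_l)^*$ is proportional to any $\det(q+\phi_{l'})$.
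- The function $\psi_I$ has no pole along $\det(q+\phi_l)^*$. So $\bar\psi_I$ has none along $\det(q+\phi_l)$.

**Step 4: the residue.** Fix $l$ with $\pi(l)=j$. Put
$$w=q+\phi_l,\qquad e=\det w,\qquad \sigma=\operatorname{Re}w=v_j+\operatorname{Re}\phi_l .$$
The matrix $\sigma$ has entries in $\mathbb F_j$. We have $\operatorname{Tr}(C_lv_l)=u/e$, where
$$u(w)=\eta_{lj}^{-2}\operatorname{Tr}\big(C_l(2\sigma-w)^{-1}v_j\operatorname{adj}w\big).$$
By Step 3, $u$, $\bar\psi_I$ and the other terms of $U$ are regular along $e$. Hence (12) gives
$$e^2\psi_I\equiv-2\mathrm i\,u\operatorname{Tr}(\operatorname{adj}w)\pmod e .$$
The functions $e$, $\psi_I$ and $\operatorname{Tr}(\operatorname{adj}w)$ are CR, and $e$ does not divide the last one. It follows that $\bar\partial_Eu\equiv0\pmod e$. Since $w$ is CR, $\bar\partial_E$ acts only on the coefficients of the rational function $u(w)$. Therefore $u(w_0)\in\mathbb F_j$ is CR for every constant singular matrix $w_0$ with $\det(2\sigma-w_0)\ne0$.

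Let $a\in\mathbb C^m$ be a unit vector. The function $a^*\sigma a$ is not identically zero, by (C) applied to $a^*wa$. Take $w_0=t(I-aa^*)$. Then $\operatorname{adj}w_0=t^{m-1}aa^*$. As a rational function of $t$, the inverse $(2\sigma-w_0)^{-1}$ has the value $aa^*/(2a^*\sigma a)$ at infinity. Taking the value of $t^{1-m}u(w_0)$ at infinity shows that
$$\frac{(a^*C_la)(a^*v_ja)}{a^*\sigma a}\quad\text{is CR.}$$

Suppose that $C_l\ne0$. Then $a^*C_la\ne0$ for a dense set of unit vectors $a$. For each of them, (C) gives $a^*\sigma a=c\,a^*v_ja$ with a real constant $c$. The CR function $a^*((1-c)q+\phi_l)a$ is then purely imaginary, hence constant. Its dependence on $\beta_j$ forces $c=1$.

So $a^*\phi_la$ is an imaginary constant. It is real at $o$, and therefore vanishes. By density $\phi_l=0$, contradicting Step 3. Hence $C_l=0$, as required. ∎
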